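\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,a4wide}

\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Cp}{\mathbb{C}_{\scriptscriptstyle\geq0}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The corona threshold for $L^p$ gains in $A_0+AP_+$]{The $L^p$-stable
elements of $A_0+AP_+$ and the exact threshold in their corona theorem}
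\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frentz and Sasane proved a corona theorem for the algebra $A_0+AP_+$ of transfer
functions, whose norm is the $L^2$ gain. We determine how much of it survives for
the $L^p$ gain, where $1<p<\infty$ and $p\neq2$. Let $C_p\in(1,2)$ be Franchetti's
constant, the norm of $\xi\mapsto\xi-\int_0^1\xi$ on $L^p[0,1]$. For matrix data
over $A_0+AP_+$ which have $L^p$ gain at most $1$ and are bounded below by
$\delta\in(0,1)$ in the right half-plane, we prove:
\begin{enumerate}
\item If $\delta>1/C_p$, then the Bezout equation has a solution of finite $L^p$
gain. We find the best bound for this gain.
\item If $\delta\leq1/C_p$, then there is no bound in terms of $\delta$ and $p$,
even for the inverse of a single rational function.
\item If $\delta<1/C_p$, then there need not be any solution of finite $L^p$ gain.
\end{enumerate}
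The examples come from a causal filter with arbitrarily small supremum norm and
with $L^p$ gain arbitrarily close to $1$, whose $L^p$ spectrum contains the closed
unit disc.
\end{abstract}
\maketitle

\section{Introduction}

This article concerns what becomes of the corona theorem for $A_0+AP_+$ when inputs
and outputs are measured in $L^p$ rather than in $L^2$.

Write $\Cp$ for the closed right half-plane. The algebra $A_0$ consists of the
continuous functions on $\Cp$ which are holomorphic in its interior and vanish at
infinity, and $AP_+$ is the uniformly closed span of the delays $e^{-st}$,
$t\geq0$. Their sum $A_0+AP_+$ is the closure in $H^\infty$ of the classical algebra
$\calA_+$ of Laplace transforms of measures on $[0,+\infty)$ without singular
continuous part. Frentz and Sasane \cite[Theorem 1.2]{FS} showed that
$f_1g_1+f_2g_2=1$ is solvable in $A_0+AP_+$ as soon as $|f_1|+|f_2|\geq\delta$ on
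$\Cp$, however small $\delta>0$ may be.

As is recalled in \cite{FS}, the supremum norm of a transfer function is its $L^2$
gain, while the norm of $\calA_+$ is its $L^1$ gain and also its $L^\infty$ gain.
We shall consider the exponents in between.

\begin{definition}
Let $1<p<\infty$. For $F\in(H^\infty)^{n\times m}$, let $T_F$ be the Fourier
multiplier with symbol $F(i\omega)$, that is, the input-output map of the system
$F$. The \emph{$L^p$ gain} of $F$ is
\[
\|F\|_{(p)}:=\sup\left\{\frac{\|T_Fx\|_p}{\|x\|_p}:\;
0\neq x\in(L^2\cap L^p)(\mR;\mC^m)\right\},
\]
where $\mC^m$ and $\mC^n$ carry the Euclidean norm $|\cdot|$. We set
\[
\calS_p:=\{f\in A_0+AP_+:\;\|f\|_{(p)}<\infty\}.
\]
\end{definition}

With the gain as its norm, $\calS_p$ is a Banach algebra containing $\calA_+$, and
$\calS_2=A_0+AP_+$. The constants in its corona theorem will be expressed through
the projection $\Pi\xi:=\int_0^1\xi$ of $L^p[0,1]$ onto the constant functions.

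\begin{definition}
For $a,w\in\mC$, let $N_p(a,w)$ be the norm of $a(I-\Pi)+w\Pi$ on $L^p[0,1]$. Put
\[
C_p:=N_p(1,0),\qquad
\rho_p(\delta):=\min\{r\in\mR:\;N_p(\delta,r)\leq1\}\quad(0\leq\delta\leq1).
\]
\end{definition}

Franchetti \cite{Fr} (see also \cite[Section 1]{SS}) proved that, with $q=p/(p-1)$,
\[
C_p=\max_{0\leq\alpha\leq1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}
\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.
\]
One has $1<C_p\leq2^{|1-2/p|}$ for $p\neq2$. We can now state the main theorem.

\begin{theorem}\label{main}
Let $1<p<\infty$, $p\neq2$, $n\geq m\geq1$ and $0<\delta<1$. Consider the matrices
$F\in\calS_p^{n\times m}$ such that
\begin{equation}\label{data}
\|F\|_{(p)}\leq1\quad\text{and}\quad|F(s)v|\geq\delta|v|
\quad(s\in\Cp,\ v\in\mC^m).
\end{equation}
\begin{enumerate}
\item If $\delta>1/C_p$, then $\rho_p(\delta)>0$, and for each such $F$ there is a
$G\in\calS_p^{m\times n}$ with $GF=I_m$ and $\|G\|_{(p)}\leq1/\rho_p(\delta)$.
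\item Let $K>0$. If $\delta>1/C_p$, assume also that $K<1/\rho_p(\delta)$. Then there
is such an $F$ all of whose left inverses over $H^\infty$ have $L^p$ gain greater
than $K$. Its entries can be taken to be real polynomials in $e^{-s}$, or
alternatively real rational functions of $s$.
\item If $\delta<1/C_p$, then there is such an $F$, with entries in $AP_+$, all of
whose left inverses over $H^\infty$ have infinite $L^p$ gain.
\end{enumerate}
\end{theorem}

For example, the threshold $1/C_p$ is $0.912\ldots$ for $p=3$, and it is
$(1+2/\sqrt3)^{-1/4}=0.825\ldots$ for $p=4$. It tends to $1/2$ as $p\to1$ or
$p\to\infty$. It tends to $1$ as $p\to2$, although by \cite{FS} the threshold for a
pair of functions at $p=2$ is $0$. At $\delta=1/C_p$ we assert only that there is no
uniform bound.

The main work lies in (2) and (3). They rest on the next theorem, which provides a
filter that is almost zero in the supremum norm but imitates a unit delay in $L^p$.
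For $\varphi$ in the disc algebra $A(\mD)$, we write $\|\varphi\|_{(p)}$ for the
gain of $\varphi(e^{-s})\in AP_+$. This is the norm on $\ell^p(\mZ)$ of convolution
with the Taylor coefficients of $\varphi$.

\begin{theorem}\label{delay}
Let $1<p<\infty$, $p\neq2$ and $0<\varepsilon<1$. There exists $U\in A(\mD)$, with
real Taylor coefficients, such that:
\begin{enumerate}
\item $\|U\|_\infty\leq\varepsilon$.
\item $\|h\circ U\|_{(p)}\leq\|h\|_{(p)}+\varepsilon\sum_k4^k|h_k|$ for every
polynomial $h=\sum_kh_kz^k$. In particular, $\|U\|_{(p)}\leq1+4\varepsilon$.
\item The spectrum of $U$ as an operator on $\ell^p(\mZ)$ contains $\overline{\mD}$.
\end{enumerate}
\end{theorem}

In control terms, we obtain a sharp stability test for a feedback loop in terms of
its return difference $1+\Lambda$. Here $\Lambda(+\infty)$ is the limit of $\Lambda$
along the positive real axis.

\begin{corollary}\label{loop}
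Let $1<p<\infty$ and $p\neq2$. If $\Lambda\in\calS_p$, $\Lambda(+\infty)=0$ and
$\|1+\Lambda\|_{(p)}<C_p$, then $1+\Lambda$ is invertible in $\calS_p$, and
\[
\|(1+\Lambda)^{-1}\|_{(p)}\leq\frac{1}{C_p-\|1+\Lambda\|_{(p)}}.
\]
On the other hand, for each $\varepsilon>0$ there is a $\Lambda\in\calS_p$ with
$\Lambda(+\infty)=0$, $\|\Lambda\|_\infty<\varepsilon$ and
$\|1+\Lambda\|_{(p)}<C_p+\varepsilon$, for which $(1+\Lambda)^{-1}$ has infinite
$L^p$ gain.
\end{corollary}

The earlier results closest to ours are these:
\begin{enumerate}
\item The case $p=1$: critical constants of this kind were studied systematically by
Nikolski \cite{N}; see also \cite{ENZ}. For the analytic Wiener algebra, the
threshold is $1/2$ and the best bound for inverses is $1/(2\delta-1)$. By
\eqref{rho} below, this is the limit of our bound as $p\to1$. For recent work on the
noncausal $L^1$ problem, and for its history, see \cite{O}.
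\item Hidden spectrum: Igari \cite{I} and Zafran \cite{Z} showed that for $p\neq2$
the spectrum of an $L^p$ multiplier can be larger than the closure of its range. So a
failure for \emph{some} $\delta$ is to be expected. The problem of bounding inverses
of multipliers is formulated in \cite[Section 1]{NV}. We know of no earlier
determination of the threshold, or of the best bound, for causal $L^p$ multipliers
with $p\notin\{1,2,\infty\}$. For this one needs the almost isometric estimate in
Theorem~\ref{delay}(2).
\item Franchetti's constant: Shargorodsky and Sharia \cite[Corollary 3.5]{SS} proved
that $\|I-T\|\geq\|I-\gamma\Pi\|$ whenever $\gamma$ is an eigenvalue of a compact
operator $T$ on $L^p[0,1]$. The inequality behind Theorem~\ref{main}(1) is an
analogue of theirs for causal convolutions, which are not compact.
\end{enumerate}
The remaining sections have the following contents:
\begin{enumerate}
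\item Section~\ref{prel} fixes the notation and lists the known results that we use.
\item Section~\ref{above} contains the proof of Theorem~\ref{main}(1).
\item In Section~\ref{poly}, we construct a polynomial which acts on each input almost
like a map preserving disjointness of supports.
\item In Section~\ref{invisible}, we use this polynomial to prove Theorem~\ref{delay}.
\item Section~\ref{sharp} completes the proofs of Theorem~\ref{main} and
Corollary~\ref{loop}.
\end{enumerate}

\section{Preliminaries and notation}\label{prel}

From now on $1<p<\infty$, $p\neq2$ and $q=p/(p-1)$. The symbol $\lesssim$ hides a
constant depending only on $p$. We identify a sequence $(x_k)_{k\in\mZ}$ with the
series $\sum_kx_kz^k$, so that convolution is written as multiplication. For
$\varphi\in A(\mD)$, then, $\|\varphi\|_p$ is the $\ell^p$ norm of the coefficients,
$\|\varphi\|_{(p)}$ is the operator norm, and $\|\varphi\|_\infty$ is the supremum on
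$\mD$. We denote by $W^+$ the algebra of those $\varphi$ whose coefficients are
absolutely summable, and we put
\[
g_m(z):=\frac{z+z^2+\cdots+z^m}{m}.
\]
We shall use the following standard facts; see for example \cite{G}.
\begin{itemize}
\item[(G1)] $\|f\|_\infty\leq\|f\|_{(p)}=\|f\|_{(q)}$.
\item[(G2)] If $f_k\to f$ boundedly and pointwise on $i\mR$, then
$\|f\|_{(p)}\leq\liminf_k\|f_k\|_{(p)}$.
\item[(G3)] $\|fI_m\|_{(p)}=\|f\|_{(p)}$ (the Marcinkiewicz--Zygmund theorem).
\end{itemize}
The completeness of $\calS_p$ follows from (G1) and (G2). We also need the $L^p$
version of von Neumann's inequality, due to Coifman, Rochberg and Weiss \cite{CRW}
and to Peller \cite{P}.

\begin{theorem}\label{vN}
Let $W$ be an operator on an $L^p$ space, and suppose that there is a positive
contraction $R$ such that $|Wx|\leq R|x|$ for all $x$. Then
$\|h(W)\|\leq\|h\|_{(p)}$ for every polynomial $h$.
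\end{theorem}

\begin{lemma}\label{lemrho}
The function $\rho_p$ is nondecreasing on $[0,1]$ and continuous on $(0,1)$, and
\begin{equation}\label{rho}
C_p\delta-1\leq\rho_p(\delta)\leq\frac{C_p\delta-1}{C_p-1}
\qquad(1/C_p\leq\delta\leq1).
\end{equation}
If $a\in[0,1]$, $w\in\mC$ and $N_p(a,w)\leq1$, then
$\operatorname{Re}w\geq\rho_p(a)$.
\end{lemma}

\begin{proof}
$N_p$ is a norm on $\mC^2$, with $N_p(a,a)=|a|$ and $N_p(a,w)\geq|w|=N_p(0,w)$. So
$\{r\in\mR:N_p(\delta,r)\leq1\}$ is a compact interval containing $\delta$, the
function $\rho_p$ is convex, and $\rho_p\geq-1=\rho_p(0)$. This gives monotonicity
and continuity. The interval contains $0$ precisely when $C_p\delta\leq1$. Hence
$\rho_p(\delta)>0$ precisely when $\delta>1/C_p$, and $\rho_p(1/C_p)=0$. The first
inequality in \eqref{rho} is now the triangle inequality
$N_p(\delta,0)\leq1+\rho_p(\delta)$. The second follows from convexity and
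$\rho_p(1)\leq1$. Finally, $N_p(a,\overline{w})=N_p(a,w)$ for real $a$, and so
$N_p(a,\operatorname{Re}w)\leq N_p(a,w)$.
\end{proof}

The filters that we construct do not satisfy the hypothesis of Theorem~\ref{vN}.
However, on each individual input they almost agree with an operator which does.
The next definitions make this precise.

\begin{definition}
A matrix $W=(w_{lk})_{l,k\in\mZ}$ is a \emph{regular contraction} if
$|W|:=(|w_{lk}|)$ is a contraction on $\ell^p(\mZ)$. A set $\Omega\subset\mZ$ is
\emph{$(\ell,\theta)$-sparse} if it contains at most $\theta\ell$ of any $\ell$
consecutive integers. We let
\begin{enumerate}
\item $\calR$ be the set of all regular contractions;
\item $\calR(\ell,\theta)$ be the set of $W\in\calR$ such that
$W=\one_\Omega W\one_\Omega$ for some $(\ell,\theta)$-sparse $\Omega$;
\item $\calV(\ell,\theta)$ be the set of $V\in\calR$ such that
$V=\one_\Delta V\one_\Gamma$ for some \emph{disjoint} sets $\Gamma,\Delta$ whose union
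is $(\ell,\theta)$-sparse.
\end{enumerate}
\end{definition}

A regular contraction acts contractively on $\ell^p(\mZ;H)$ for each Hilbert space
$H$. Note also that an $(\ell,\theta)$-sparse set is $(d\ell,\theta)$-sparse for all
integers $d\geq1$.

\begin{definition}
Let $\calW\subset\calR$. We call $\varphi\in W^+$ \emph{$\eta$-close} to $\calW$ if
for every Hilbert space $H$ and every $x\in\ell^p(\mZ;H)$, there is a $W\in\calW$,
depending on $x$, such that $\|\varphi x-Wx\|_p\leq\eta\|x\|_p$.
\end{definition}

\begin{lemma}\label{calc}
Let $\varphi\in W^+$ and $0<\eta\leq1$.
\begin{enumerate}
\item If $\varphi$ is $\eta$-close to $\calV(\ell,\theta)$, then $\varphi(z^d)$ is
$\eta$-close to $\calV(d\ell,\theta)$. The same holds with $\calR$ in place of $\calV$.
\item If $\varphi$ is $\eta$-close to $\calW$, then for each $x\in\ell^p(\mZ;H)$
there is a $W\in\calW$ such that, for all entire functions $h=\sum_kh_kz^k$,
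\[
\|h(\varphi)x-h(W)x\|_p\leq\eta\Big(\sum_k4^k|h_k|\Big)\|x\|_p.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply the hypothesis on each residue class modulo $d$, and take the direct
sum of the resulting operators.

For (2), note that $\varphi$ has norm at most $2$ on $\ell^p(\mZ;H)$. So
$(4^{-j}\varphi^jx)_{j\geq0}$ is an element of $\ell^p(\mZ;\ell^2(H))$ of norm at most
$2\|x\|_p$. Applying the hypothesis to it, we obtain a single $W\in\calW$ with
$\|(\varphi-W)\varphi^jx\|_p\leq2\cdot4^j\eta\|x\|_p$ for all $j$. The identity
\[
\varphi^k-W^k=\sum_{j=0}^{k-1}W^{k-1-j}(\varphi-W)\varphi^j
\]
then gives $\|\varphi^kx-W^kx\|_p\leq4^k\eta\|x\|_p$, and (2) follows.
\end{proof}

\section{The corona theorem holds above $1/C_p$}\label{above}

Above the threshold, only the value of the data at $+\infty$ matters. We test the
system on an input which is modulated rapidly and at random.

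\begin{proposition}\label{inv}
Let $1/C_p<\delta\leq1$ and $\Phi\in\calS_p^{m\times m}$. Suppose that
$\|\Phi\|_{(p)}\leq1$, and that $D:=\Phi(+\infty)$ is Hermitian with
$\delta I_m\leq D\leq I_m$. Then $\Phi$ is invertible in $\calS_p^{m\times m}$, and
$\|\Phi^{-1}\|_{(p)}\leq1/\rho_p(\delta)$.
\end{proposition}

\begin{proof}
Write $T=T_\Phi$, and let $\langle\cdot,\cdot\rangle$ be the inner product of
$L^2(\mR;\mC^m)$. Let $x$ be a compactly supported dyadic step function with
$\|x\|_p=1$. Put $x^*=|x|^{p-2}x$, with $x^*=0$ where $x=0$. Then $\|x^*\|_q=1$ and
$\langle x,x^*\rangle=1$. Set
\[
w:=\langle Tx,x^*\rangle,\qquad a:=\langle Dx,x^*\rangle\in[\delta,1].
\]
Let $\tau$ be a power of $2$, so small that $x$ is constant on each interval
$[k\tau,(k+1)\tau)$. Let $x_k$ and $x_k^*$ be the restrictions of $x$ and $x^*$ to this
interval. By Plancherel's theorem,
\[
a_\tau:=\sum_k\langle Tx_k,x_k^*\rangle=\langle D_\tau x,x^*\rangle,
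\quad\text{where}\quad
D_\tau=\frac1{2\pi}\int_\mR\Phi(i\omega/\tau)\frac{\sin^2(\omega/2)}{(\omega/2)^2}\,d\omega.
\]
The weight here is a probability density. As $\tau\to0$, the average of a function in
$A_0$ tends to $0$ by dominated convergence, while the average of $e^{-st}$ equals
$\max\{1-t/\tau,0\}$. By uniform approximation $D_\tau\to D$, and so $a_\tau\to a$.

Let $\xi,\zeta$ be bounded measurable functions on $[0,1]$, and let the $t_k$ be
independent random variables, uniformly distributed in $[0,1]$. Define
\[
y=\sum_k\xi(t_k)x_k,\qquad y^*=\sum_k\zeta(t_k)x_k^*.
\]
Then $\mE\|y\|_p^p=\|\xi\|_p^p$ and $\mE\|y^*\|_q^q=\|\zeta\|_q^q$, so that
$|\mE\langle Ty,y^*\rangle|\leq\|\xi\|_p\|\zeta\|_q$ by H\"older's inequality.
Separating the diagonal terms from the others, we also have
\[
\mE\langle Ty,y^*\rangle=a_\tau\int_0^1\xi\overline{\zeta}
+(w-a_\tau)\int_0^1\xi\int_0^1\overline{\zeta}
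=\int_0^1\big(a_\tau(I-\Pi)\xi+w\Pi\xi\big)\overline{\zeta}.
\]
Thus $N_p(a_\tau,w)\leq1$, and in the limit $N_p(a,w)\leq1$. By Lemma~\ref{lemrho},
$\operatorname{Re}w\geq\rho_p(\delta)>0$. Pairing $(T+\lambda)x$ with $x^*$, and using
the density of step functions, we obtain
\[
\|(T+\lambda)x\|_p\geq\rho_p(\delta)\|x\|_p\qquad(\lambda\geq0,\ x\in L^p(\mR;\mC^m)).
\]
Consider the set of $\lambda\geq0$ for which $\Phi+\lambda I_m$ is invertible in
$\calS_p^{m\times m}$. It contains $(1,\infty)$, and at each of its points the inverse
has gain at most $1/\rho_p(\delta)$. By the Neumann series, it contains every
nonnegative number at distance less than $\rho_p(\delta)$ from one of its points.
Hence it contains $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
By \eqref{data} and (G1), $\delta|v|\leq|F(+\infty)v|\leq|v|$ for all $v$. So the polar
decomposition gives $F(+\infty)=QD$, with $Q^*Q=I_m$ and $\delta I_m\leq D\leq I_m$.
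Apply Proposition~\ref{inv} to $\Phi=Q^*F$, and take $G=\Phi^{-1}Q^*$.
\end{proof}

\section{A polynomial which almost preserves disjointness}\label{poly}

In this section $1<p<2$ and $\sigma:=1/p-1/2>0$. We let $J$ be a large integer, and
$L:=32^J$. Our polynomial will have random coefficients of $J$ different sizes, whose
distribution imitates the tail of a $p$-stable law. Part (3) of the first lemma is a
vector form of the Salem--Zygmund estimate; compare \cite[Chapter 6]{K}.

\begin{lemma}\label{random}
For all large $J$, there exist disjoint sets $S_1,\dots,S_J\subset\{1,\dots,L\}$ and
polynomials $P_j=\sum_{k\in S_j}\pm z^k$ such that:
\begin{enumerate}
\item $2^{-j-1}L\leq|S_j|\leq2^{1-j}L$ for all $j$.
\item $|S_i\cap(S_j+d)|\leq2^{1-i-j}L$ for all $i,j$ and all integers $d\neq0$.
\item $\sum_j|P_j(z)|^2/|S_j|\leq576J$ for $|z|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Independently for each $k\in\{1,\dots,L\}$, put $k$ in $S_j$ with probability
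$2^{-j}$, and in none of the sets with probability $2^{-J}$. Then
$\mE|S_j|=2^{-j}L$, and $\mE|S_i\cap(S_j+d)|\leq2^{-i-j}L$ for $d\neq0$. Reassigning
one $k$ changes each of these cardinalities by at most $2$. By the bounded differences
inequality \cite{M}, each of them deviates from its mean by more than $4^{-J}L$ with
probability at most
\[
2\exp\Big(-\frac{2(4^{-J}L)^2}{4L}\Big)=2\exp(-2^{J-1}).
\]
Only $|d|<L$ matters, so there are at most $J+2J^2L$ cardinalities to consider. Hence
sets satisfying (1) and (2) exist for large $J$.

Fix such sets, and choose the signs independently and uniformly. For $|z|=1$ and a
unit vector $v\in\mC^J$, the sum $\sum_jv_j|S_j|^{-1/2}P_j(z)$ is a Rademacher sum
whose coefficients have $\ell^2$ norm $1$. By Hoeffding's inequality, applied to its
real and imaginary parts, its modulus exceeds $6\sqrt J$ with probability at most
$4e^{-9J}$. Let $z$ run through the $(8L)$th roots of unity, and $v$ through a
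$\frac12$-net of the unit sphere with at most $25^J$ points. Since
$32\cdot800^Je^{-9J}\to0$, some choice of signs gives the bound $6\sqrt J$ for all
these pairs. Passing to all $|z|=1$ costs a factor of at most $2$ by Bernstein's
inequality, and passing to all unit vectors $v$ costs another factor of $2$. This
proves (3).
\end{proof}

We now define
\[
u:=\sum_{j=1}^J\gamma_jP_j,\qquad\gamma_j:=(J|S_j|)^{-1/p}.
\]
This is a real polynomial of degree at most $L$, with $u(0)=0$ and $\|u\|_p=1$. If
$v_1,\dots,v_J$ are vectors in a Hilbert space and $|z|=1$, then Lemma~\ref{random}
and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\Big|\sum_j\gamma_jP_j(z)v_j\Big|^2\lesssim J\sum_j\gamma_j^2|S_j||v_j|^2
\lesssim(JL)^{-2\sigma}\sum_j2^{2\sigma j}|v_j|^2.
\end{equation}
Taking all $v_j=1$, and then using H\"older's inequality, we get
\begin{equation}\label{small}
\|u\|_\infty\lesssim16^{-\sigma J},\qquad
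\|u^2\|_p\leq(2L)^\sigma\|u^2\|_2\leq(2L)^\sigma\|u\|_\infty^2\lesssim8^{-\sigma J}.
\end{equation}

\begin{proposition}\label{structure}
Let $\theta>0$. For all large $J$, the polynomial $u$ is $\theta$-close to
$\calV(L,\theta)$.
\end{proposition}

\begin{proof}
Let $x\in\ell^p(\mZ;H)$. Divide $\mZ$ into the blocks $I_b=[bL,(b+1)L)$, and put
$M_b=\sum_{k\in I_b}|x_k|^p$. For $1\leq j\leq J$ and $k\in I_b$, call the pair $(j,k)$
\emph{heavy} if
\[
|x_k|^p>\sqrt J\,2^{-j}M_b,
\]
and \emph{light} otherwise. We have $ux=\sum_{(j,k)}\gamma_jz^kP_jx_k=y'+y''$, where
$y'$ is the sum over the light pairs and $y''$ is the sum over the heavy pairs.

\medskip

\noindent{\bf The light pairs.} Let $y'_b$ be the contribution of the light pairs with
$k\in I_b$. By \eqref{CS} and Parseval's identity,
\[
\|y'_b\|_2^2\lesssim(JL)^{-2\sigma}\sum_{k\in I_b}|x_k|^2
\sum_{j:\,(j,k)\text{ light}}2^{2\sigma j}.
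\]
If $x_k\neq0$, then the inner sum is a geometric sum over those $j$ for which
$2^j\leq\sqrt JM_b/|x_k|^p$. Since $2\sigma p=2-p$, it is
$\lesssim(\sqrt JM_b)^{2\sigma}|x_k|^{p-2}$. Therefore
\[
\|y'_b\|_2^2\lesssim J^{-\sigma}L^{-2\sigma}M_b^{2\sigma+1}
=J^{-\sigma}L^{-2\sigma}M_b^{2/p}.
\]
As $y'_b$ is supported in $I_b\cup I_{b+1}$, we obtain
$\|y'_b\|_p\leq(2L)^\sigma\|y'_b\|_2\lesssim J^{-\sigma/2}M_b^{1/p}$. Each integer lies in
at most two of these supports, and so
\begin{equation}\label{light}
\|y'\|_p\lesssim J^{-\sigma/2}\|x\|_p.
\end{equation}

\medskip

\noindent{\bf The heavy pairs.} Summing first over $j$ and then over $k$, we see that
for each $b$,
\begin{equation}\label{budget}
\sum_{(j,k)\text{ heavy},\ k\in I_b}2^{-j}\leq\frac2{\sqrt J}.
\end{equation}
Let $\Gamma$ be the set of those $k$ which occur in a heavy pair. It has at most
$2^J/\sqrt J$ points in each block. For $l\in\mZ$, let $\nu(l)$ be the number of heavy
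pairs $(j,k)$ with $l\in S_j+k$, and set
\[
\Delta:=\{l\in\mZ\setminus\Gamma:\;\nu(l)=1\}.
\]
A given set of $L$ consecutive integers meets at most two blocks, and it meets $S_j+k$
only for $k$ in at most three blocks. By \eqref{budget} and Lemma~\ref{random}(1), it
contains at most $(2^{J+1}+12L)/\sqrt J$ points of $\Gamma\cup\Delta$. So
$\Gamma\cup\Delta$ is $(L,13/\sqrt J)$-sparse.

Let $V$ be the matrix whose $k$th column is
\[
\one_\Delta\sum_{j:\,(j,k)\text{ heavy}}\gamma_jz^kP_j.
\]
These columns have disjoint supports, and their $\ell^p$ norms are at most
$\|u\|_p=1$. Hence $V\in\calV(L,13/\sqrt J)$. Moreover $Vx=\one_\Delta y''$.

It remains to estimate $y''$ outside $\Delta$. Its $l$th entry is a sum of $\nu(l)$
terms, and $p-1<1$. So by H\"older's inequality,
\begin{equation}\label{outside}
\|y''-Vx\|_p^p\leq\sum_{(j,k)\text{ heavy}}\gamma_j^p|x_k|^p
\sum_{l\in(S_j+k)\setminus\Delta}\nu(l).
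\end{equation}
In the inner sum we have $\nu(l)\leq2(\nu(l)-1)+\one_\Gamma(l)$. If $(j',k')$ is a
different heavy pair and $S_{j'}+k'$ meets $S_j+k$, then $0<|k-k'|<L$. Thus
Lemma~\ref{random} and \eqref{budget}, used for three blocks, give
\[
\sum_{l\in S_j+k}(\nu(l)-1)\leq2^{1-j}L\cdot\frac6{\sqrt J}\leq\frac{24|S_j|}{\sqrt J}.
\]
Also $|\Gamma\cap(S_j+k)|\leq2^{J+1}/\sqrt J\leq|S_j|/\sqrt J$. So the inner sum in
\eqref{outside} is at most $49|S_j|/\sqrt J$. Since $\gamma_j^p|S_j|=1/J$, and each $k$
occurs in at most $J$ pairs, we conclude that
$\|y''-Vx\|_p^p\leq49J^{-1/2}\|x\|_p^p$. Together with \eqref{light}, this yields
\[
\|ux-Vx\|_p\lesssim\big(J^{-\sigma/2}+J^{-1/(2p)}\big)\|x\|_p,
\]
which proves the proposition.
\end{proof}

\section{A delay which is invisible in the supremum norm}\label{invisible}

We prove Theorem~\ref{delay} in two steps. First we produce approximate eigenvectors
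with a fixed small error. This is done by averaging independent copies of $u$, a device
familiar from examples of the Wiener--Pitt phenomenon for measures (see \cite{GM}).
Then we combine infinitely many such filters, at widely separated time scales, so that
the errors tend to zero while the gains do not add up.

\begin{lemma}\label{onescale}
Let $1<p<2$ and $0<\eta<1$. There exist an integer $\ell\geq1$ and a $\psi\in W^+$, with
real coefficients and with $\psi(1)=0$, such that:
\begin{enumerate}
\item $\|\psi\|_\infty\leq\eta$.
\item $\psi$ is $\eta$-close to $\calR(\ell,\eta)$.
\item For each $\zeta\in\overline{\mD}$, there is a polynomial $X$ with $\|X\|_p=1$ and
$\|\psi X-\zeta X\|_p\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may ignore the condition $\psi(1)=0$, since if $\psi$ satisfies (1)--(3) for
$\eta/2$, then $\psi-\psi(1)$ satisfies them for $\eta$. Let
\[
\kappa:=\max\{\alpha\beta^{p-1}:\;\alpha,\beta\geq0,\ \alpha^p+\beta^p\leq1\}.
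\]
The maximum is attained when $\beta^p=1/q$. The parameters $t>0$, $n\in\mathbb{N}$ and
$\theta\in(0,1)$ will be fixed at the end. By \eqref{small} and
Proposition~\ref{structure}, we can take $J$ so large that $\|u\|_\infty\leq\theta$,
$\|u^2\|_p\leq\theta$, and $u$ is $\theta$-close to $\calV(L,\theta)$. With $M=2L+1$ and
$\ell=M^nL$, put
\[
u_i(z)=u(z^{M^i}),\qquad Y=\frac1n\sum_{i=0}^{n-1}u_i,\qquad
\chi(\lambda)=e^{-\kappa t}(e^{t\lambda}-1),\qquad\psi=\chi(Y).
\]
Then
\begin{equation}\label{e1}
\|\psi\|_\infty\leq e^{t\theta}-1.
\end{equation}

\medskip

\noindent{\bf Closeness.} By Lemma~\ref{calc}(1), $Y$ is $\theta$-close to the set of
averages $W=\frac1n\sum_iV_i$ with $V_i\in\calV(\ell,\theta)$. In particular
$\|Y\|_{(p)}\leq2$. Consider such an average, and put $B=\frac1n\sum_i|V_i|$. We have
$V_i=\one_{\Delta_i}V_i\one_{\Gamma_i}$ with $\Gamma_i\cap\Delta_i=\emptyset$. So for every
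nonnegative $y\in\ell^p(\mZ)$,
\[
\sum_k(|V_i|y)_k\,y_k^{p-1}\leq\|\one_{\Gamma_i}y\|_p\,\|\one_{\Delta_i}y\|_p^{p-1}
\leq\kappa\|y\|_p^p.
\]
It follows that $\frac{d}{d\tau}\|e^{\tau B}y\|_p^p\leq p\kappa\|e^{\tau B}y\|_p^p$ for
$\tau\geq0$, and hence $\|e^{tB}\|\leq e^{\kappa t}$. Since
$|\chi(W)|\leq e^{-\kappa t}e^{tB}$ entrywise, $\chi(W)$ is a regular contraction. Since
$\chi(0)=0$, we also have $\chi(W)=\one_\Omega\chi(W)\one_\Omega$ for
$\Omega=\bigcup_i(\Gamma_i\cup\Delta_i)$. Lemma~\ref{calc}(2) now shows that
\begin{equation}\label{e2}
\psi\text{ is }e^{4t}\theta\text{-close to }\calR(\ell,n\theta).
\end{equation}

\medskip

\noindent{\bf Approximate eigenvectors.} Let $|\lambda|\leq\kappa$. We can write
$\lambda=\alpha\beta^{p-1}$, where $\alpha\in\mC$, $\beta>0$, $|\alpha|^p+\beta^p=1$ and
$\beta^p\geq1/q$. Let
\[
X=\prod_{i=0}^{n-1}(\alpha+\beta u_i).
\]
Write the indices $k$ in base $M$. Since $u(0)=0$, $\|u\|_p=1$ and $\deg u<M$, the
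numbers $|X_k|^p$ form a probability distribution. Under this distribution the $n$
digits of $k$ are independent, and each is nonzero with probability $\beta^p$. Now
\[
u_iX=(\alpha u_i+\beta u_i^2)\prod_{j\neq i}(\alpha+\beta u_j).
\]
The term coming from $\alpha u_i$ is $\alpha/\beta$ times the restriction of $X$ to the
indices whose $i$th digit is nonzero. The term coming from $\beta u_i^2$ has norm
$\beta\|u^2\|_p\leq\theta$, because $\deg u^2<M$. Let $Z(k)$ be the proportion of nonzero
digits of $k$. Then $Z$ has mean $\beta^p$ and variance at most $1/n$. As $p<2$, we get
\[
\|YX-\lambda X\|_p\leq\frac{|\alpha|}{\beta}
\Big(\sum_k|Z(k)-\beta^p|^p|X_k|^p\Big)^{1/p}+\theta\leq\frac q{\sqrt n}+\theta.
\]
From the formula
$\chi(Y)-\chi(\lambda)=e^{-\kappa t}\int_0^te^{(t-\tau)\lambda}e^{\tau Y}(Y-\lambda)\,d\tau$
we deduce that
\begin{equation}\label{e3}
\|\psi X-\chi(\lambda)X\|_p\leq te^{2t}\Big(\frac q{\sqrt n}+\theta\Big).
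\end{equation}

\medskip

\noindent{\bf Choice of the parameters.} The discs
$\{t(\lambda-\kappa):|\lambda|\leq\kappa\}$ increase with $t$, and their union contains the
open left half-plane. So we can fix $t$ such that each $\zeta\in\overline{\mD}$ is within
$\eta/2$ of $\chi(\lambda)=e^{t(\lambda-\kappa)}-e^{-\kappa t}$ for some
$|\lambda|\leq\kappa$. If we then take $n$ large enough, and after that $\theta$ small
enough, (1)--(3) follow from \eqref{e1}--\eqref{e3}.
\end{proof}

The next lemma is the reason why different time scales do not interfere.

\begin{lemma}\label{glue}
Let $1<p<2$ and $0<\eta<1$. If $\psi$ is $\eta$-close to $\calR(m,\eta)$ and $\varphi$ is
$\eta'$-close to $\calR$, then $\psi+g_m^2\varphi$ is $(\eta'+3\eta^{1/q})$-close to $\calR$.
\end{lemma}

\begin{proof}
Given $x$, choose $W=\one_\Omega W\one_\Omega\in\calR(m,\eta)$ for $\psi$ and the input $x$,
where $\Omega$ is $(m,\eta)$-sparse. Choose $W'\in\calR$ for $\varphi$ and the input
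$g_mx$. Then
\[
\|(\psi+g_m^2\varphi)x-(W+g_mW'g_m)x\|_p\leq(\eta+\eta')\|x\|_p.
\]
The nonnegative matrix $\one_\Omega g_m$ has row sums at most $1$ and column sums at most
$\eta$, so its norm on $\ell^p$ is at most $\eta^{1/p}$. In the same way, the norm of
$g_m\one_\Omega$ is at most $\eta^{1/q}$. Thus, on $\ell^p(\mZ;H)$, the operator
$W+g_mW'g_m$ is within $\eta^{1/p}+\eta^{1/q}$ of
\[
\one_\Omega W\one_\Omega+\one_{\mZ\setminus\Omega}\,g_mW'g_m\one_{\mZ\setminus\Omega}.
\]
This is a direct sum of two regular contractions, and so it belongs to $\calR$. Finally,
$\eta\leq\eta^{1/p}\leq\eta^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{delay}]
A convolution on $\ell^p(\mZ)$ is conjugate, by the reflection of $\mZ$, to the transpose
of the same convolution on $\ell^q(\mZ)$. So we may assume that $p<2$.

Choose $\eta_k>0$ with $3\sum_{k\geq1}\eta_k^{1/q}\leq\varepsilon$, and a dense sequence
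$(\zeta_k)_{k\geq1}$ in $\overline{\mD}$. Let $\ell_k$, $\psi_k$ and $X_k$ be given by
Lemma~\ref{onescale} for $\eta_k$ and $\zeta_k$. We shall choose positive integers
$d_1,m_1,d_2,m_2,\dots$ in this order, and we use the notation
\[
\Psi_k(z)=\psi_k(z^{d_k}),\qquad B_k=\prod_{i<k}g_{m_i}^2,\qquad
U_k=\sum_{i\leq k}B_i\Psi_i,
\]
\[
\widetilde X_k(z)=d_k^{-1/p}(1+z+\cdots+z^{d_k-1})X_k(z^{d_k}),
\]
with $B_1=1$ and $U_0=0$. For every value of $d_k$, we have
\[
\|\widetilde X_k\|_p=1,\qquad\|(\Psi_k-\zeta_k)\widetilde X_k\|_p\leq\eta_k,\qquad
\|(z-1)\widetilde X_k\|_p\leq2d_k^{-1/p}.
\]
The last estimate implies that $\|(\varphi-\varphi(1))\widetilde X_k\|_p\to0$ as
$d_k\to\infty$, for each fixed $\varphi\in W^+$. Since $U_{k-1}(1)=0$ and $B_k(1)=1$, we
can choose $d_k$ such that
\[
\|U_{k-1}\widetilde X_k\|_p+\|(B_k-1)\widetilde X_k\|_p\leq\eta_k.
\]
Since $\widetilde X_k$ is a polynomial and $\|g_m\|_p=m^{-1/q}$, we can then choose a
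multiple $m_k$ of $d_k\ell_k$ such that $\|g_{m_k}\widetilde X_k\|_p\leq\eta_k$.

We have $\|B_k\Psi_k\|_\infty\leq\eta_k$. So $(U_k)$ converges uniformly to a function
$U\in A(\mD)$ which has real coefficients and satisfies (1).

Fix $n$, and define $\varphi_{n+1}=0$ and $\varphi_k=\Psi_k+g_{m_k}^2\varphi_{k+1}$ for
$k=n,\dots,1$. Then $\varphi_1=U_n$. By Lemma~\ref{calc}(1), $\Psi_k$ is $\eta_k$-close to
$\calR(m_k,\eta_k)$. Repeated use of Lemma~\ref{glue} shows that all the $\varphi_k$ are
$\varepsilon$-close to $\calR$. Lemma~\ref{calc}(2) and Theorem~\ref{vN} therefore give
\[
\|h\circ U_n\|_{(p)}\leq\|h\|_{(p)}+\varepsilon\sum_k4^k|h_k|
\]
for every polynomial $h$. Letting $n\to\infty$ and using (G2), we obtain (2).

Finally, for $k\leq n$ we have
\[
U_n-\zeta_k=U_{k-1}+\zeta_k(B_k-1)+B_k(\Psi_k-\zeta_k)+B_k\varphi_{k+1}g_{m_k}^2.
\]
Here $B_k$ and $g_{m_k}$ are contractions, and $\|\varphi_{k+1}\|_{(p)}\leq2$. Hence
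$\|(U_n-\zeta_k)\widetilde X_k\|_p\leq4\eta_k$. By Fatou's lemma, the same bound holds with
$U$ in place of $U_n$. Each $\zeta\in\overline{\mD}$ is the limit of a subsequence of
$(\zeta_k)$, and so it is an approximate eigenvalue of $U$. This proves (3).
\end{proof}

\section{The threshold and the bound cannot be improved}\label{sharp}

To apply Theorem~\ref{delay}, we need a causal filter which plays the role of the
projection $\Pi$.

\begin{lemma}\label{causal}
If $a,r\in\mR$ and $N_p(a,r)<1$, then there is a real polynomial $h$ with $h(0)=a$,
$h(1)=r$ and $\|h\|_{(p)}<1$.
\end{lemma}

\begin{proof}
Partition $\mZ$ into intervals of length $m$, and let $\Pi_m$ replace a sequence by its
mean on each interval. Identifying a sequence on one interval with a step function on
$[0,1]$, we see that $\|aI+(r-a)\Pi_m\|\leq N_p(a,r)$ on $\ell^p(\mZ)$. The average of
$\Pi_m$ over the $m$ possible partitions is convolution with the Fej\'er kernel, whose
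symbol on the unit circle is $|g_m|^2$. Put
\[
g=\frac1n\sum_{i=1}^ng_{2^i},\qquad\widetilde g=\frac1n\sum_{i=1}^n|g_{2^i}|^2.
\]
By convexity, the convolution with symbol $a+(r-a)\widetilde g$ has norm at most
$N_p(a,r)$. At $z=e^{i\omega}$, where $0<|\omega|\leq\pi$, we have
\[
\big|g_m-|g_m|^2\big|=|g_m|\,|1-g_m|\leq\min\Big\{m|\omega|,\frac{2\pi}{m|\omega|}\Big\}.
\]
Summing over $m=2^i$, we find that $g-\widetilde g$ has norm $O(1/n)$ on $\ell^2$. Its
norms on $\ell^1$ and on $\ell^\infty$ are at most $2$. By the Riesz--Thorin theorem, its
norm on $\ell^p$ tends to $0$ as $n\to\infty$. Since $g(0)=0$ and $g(1)=1$, we can take
$h=a+(r-a)g$ with $n$ large.
\end{proof}

\begin{lemma}\label{example}
Let $0<\eta<a$ and $r\geq0$, and suppose that $N_p(a,r)<1$. Then there is a
$\varphi\in A(\mD)$, with real coefficients, such that
\[
\|\varphi\|_{(p)}\leq1,\qquad\|\varphi-a\|_\infty<\eta,\qquad\|1/\varphi\|_{(p)}\geq1/r,
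\]
where $1/0=\infty$.
\end{lemma}

\begin{proof}
Take $h$ from Lemma~\ref{causal} and $U$ from Theorem~\ref{delay}, and let
$\varphi=h\circ U$. The first two inequalities hold if $\varepsilon$ is small enough. By
the spectral mapping theorem, $r=h(1)$ lies in the spectrum of $\varphi$ on $\ell^p(\mZ)$.
If $1/\varphi$ has finite gain, then it is the inverse of this operator. In that case
$r\neq0$, and $1/r$ lies in the spectrum of $1/\varphi$. This gives the third inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(2) and (3)]
It suffices to find scalar examples $f$. Indeed, by (G3) the matrix
$F=\left[\begin{smallmatrix}fI_m\\0\end{smallmatrix}\right]$ then satisfies \eqref{data},
and each of its left inverses has $1/f$ as an entry.

If $\delta<1/C_p$, choose $a\in(\delta,1/C_p)$. Then $N_p(a,0)=aC_p<1$. We apply
Lemma~\ref{example} with $r=0$ and $\eta=a-\delta$, and $f(s)=\varphi(e^{-s})$ proves (3).

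For (2), we claim first that there is a $\varphi\in A(\mD)$, with real coefficients, such
that
\begin{equation}\label{strict}
\|\varphi\|_{(p)}\leq1,\qquad\min_{\overline{\mD}}|\varphi|>\delta,\qquad
\|1/\varphi\|_{(p)}>K.
\end{equation}
For $\delta<1/C_p$ we have just found one. If $\delta\geq1/C_p$, then $K\rho_p(\delta)<1$,
and by Lemma~\ref{lemrho} there is a $\delta'\in(\delta,1)$ with $0<K\rho_p(\delta')<1$.
Choose $\theta\in(\delta/\delta',1)$, and put $a=\theta\delta'$ and
$r=\theta\rho_p(\delta')$. Then $N_p(a,r)\leq\theta<1$, and Lemma~\ref{example} with
$\eta=a-\delta$ proves the claim.

The Fej\'er means of $\varphi$ are averages of rotations of $\varphi$, so their gains are
at most $1$. They converge uniformly to $\varphi$. By (G2), applied to their reciprocals,
\eqref{strict} holds for one of them, say $P$. Thus $f(s)=P(e^{-s})$ is an example which
is a real polynomial in $e^{-s}$.

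To obtain a rational example, let $R_k(s)=(1+s/k)^{-k}$. This is the Laplace transform of
a probability density on $[0,+\infty)$. So $|R_k|\leq1$ on $\Cp$, and $T_{R_k}$ is a
positive contraction on $L^p(\mR)$. The real rational function $f_k=P\circ R_k$ belongs
to $A_0+\mC$. It satisfies $|f_k|>\delta$ on $\Cp$, and $\|f_k\|_{(p)}\leq1$ by
Theorem~\ref{vN}. As $k\to\infty$, we have $1/f_k\to1/P(e^{-s})$ boundedly and pointwise
on $i\mR$. By (G2), $\|1/f_k\|_{(p)}>K$ for large $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{loop}]
Let $\gamma=\|1+\Lambda\|_{(p)}\in[1,C_p)$. Apply Proposition~\ref{inv} to
$(1+\Lambda)/\gamma$, with $\delta=1/\gamma$. By \eqref{rho},
\[
\|(1+\Lambda)^{-1}\|_{(p)}\leq\frac1{\gamma\rho_p(1/\gamma)}\leq\frac1{C_p-\gamma}.
\]
For the second assertion, use Lemma~\ref{example} with $r=0$, with $a<1/C_p$ close to
$1/C_p$, and with $\eta$ small. Then set $\Lambda(s)=\varphi(e^{-s})/\varphi(0)-1$.
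\end{proof}

\begin{remark}
When $m=1$, Theorem~\ref{main} holds with the same constants for the norm
$|v_1|+\cdots+|v_n|$ which appears in the corona condition of \cite{FS}, provided that the
gains are also computed with this norm. In the proof of (1), one replaces $Q^*$ by a
functional of norm $1$ which maps $F(+\infty)$ to its norm. The examples are unchanged.
\end{remark}

\end{document}
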